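\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bv}{\boldsymbol{\vartheta}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Err}{\mathcal{E}_n}
\newcommand{\hq}{\widehat{q}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\eps}{\varepsilon}

\title{Exact Price of Adaptation for Count-Based Empirical Bayes Shrinkage in the Sparse Normal Means Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sparse normal means model, the global parameter of a one-group shrinkage prior is often estimated by counting the observations that exceed $\sqrt{2\log n}$ in absolute value. Paul and Chakrabarti showed, for a broad class of priors, that the resulting posterior contracts at the near-minimax rate $q_n\log n$ when there are at most $q_n\propto n^\beta$ non-zero means. We determine how far this can be improved by changing the prior, the use made of the count, or the number and position of the thresholds.

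We consider all procedures that estimate each mean from its own observation and $k$ exceedance counts, at thresholds fixed in advance. With the usual count, any such procedure that is near-minimax at all polynomial sparsity levels has worst-case squared error at least $(2-o(1))(1-\beta/2)^2q_n\log n$ when $q_n=n^{\beta+o(1)}=o(n)$ and $0<\beta\le1$. The plug-in horseshoe attains this bound. In particular, no choice of prior turns $\log n$ into $\log(n/q_n)$.

With $k$ freely chosen thresholds, the smallest multiple of the minimax risk that is attainable simultaneously for all $q_n\to\infty$ with $q_n=o(n)$ is an explicit algebraic number $R_k>1$. We have $R_1=2$, $R_2\approx1.075$ and $R_k-1\sim4^{-k-1}$. Global-local priors with tail exponent $0<a<1$ attain $R_k$, both in posterior contraction and in the risk of the posterior mean. The same lower bound holds for procedures that depend monotonically on $k$ sums of monotone functions of the absolute observations. In contrast, three counts give the exact minimax constant if one threshold may depend on another count.
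\end{abstract}

\section{Introduction}

Many large-scale studies give one noisy measurement for each of a great many parameters, few of which differ from zero. The usual idealization is the normal means model
\begin{equation}\label{model}
X_i=\theta_i+Z_i,\qquad i=1,\dots,n,
\end{equation}
with independent standard normal errors $Z_i$. The true mean $\bt_0$ is assumed to lie in $l_0[q_n]$, the set of vectors with at most $q_n$ non-zero coordinates. If $q_n\to\infty$ and $q_n=o(n)$, the minimax risk under squared $L_2$ loss is $(2+o(1))q_n\log(n/q_n)$ \cite{DJHS}.

A popular Bayesian approach uses the one-group global-local priors
\begin{equation}\label{prior}
\theta_i\mid\lambda_i,\tau\stackrel{ind}{\sim}\mathcal N(0,\lambda_i^2\tau^2),\qquad \lambda_i^2\stackrel{iid}{\sim}\pi_1,\qquad \pi_1(u)=Ku^{-a-1}L(u),
\end{equation}
where $a>0$ and $L$ is slowly varying. The horseshoe \cite{CPS} has $a=1/2$. The choice of $\tau$ is well understood when $q_n$ is known. Van der Pas, Kleijn and van der Vaart \cite{PKV} obtained the minimax rate for the horseshoe, Ghosh and Chakrabarti \cite{GC} obtained the exact constant for horseshoe-type priors, and Han \cite{Han} compared optimally tuned priors at higher orders.

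For unknown $q_n$, the simple estimator
\begin{equation}\label{simple}
\htau_S=\max\Big\{\frac1n,\ \frac{N(\sqrt{c_1\log n})}{c_2n}\Big\},\qquad N(t)=\#\{i:|X_i|>t\},
\end{equation}
was proposed in \cite{PKV}. We take $c_1\ge2$ and $c_2\geq1$. Risk bounds of the near-minimax order $q_n\log n$ were proved for it in \cite{PKV,GC}, and contraction of the horseshoe posterior at that rate in \cite{PSV}. Paul and Chakrabarti \cite[Theorem 1]{PC} extended the contraction result to a large class of priors \eqref{prior} with $a\ge1/2$, for $q_n\propto n^\beta$ and $0<\beta<1$.

These results are upper bounds. The simulations in \cite{PKV,PSV} show that \eqref{simple} overshrinks signals near its threshold, and \cite{PKV} suggests looking for more refined estimators. Since the theorem of \cite{PC} leaves so much freedom in the prior, one may hope that some prior removes the loss. Failing that, one may try another function of the count, another threshold, or several thresholds. We find the exact limits of all these remedies.

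We first fix the thresholds. Theorem \ref{th1} gives a lower bound at each sparsity level, for every prior and every way of using the counts that preserves near-minimaxity. Theorem \ref{th2} shows that an explicit plug-in posterior with $0<a<1$ matches it, apart from at most $k$ values of the sparsity exponent. For \eqref{simple} with $a=1/2$ and $c_1=2$, the exact worst-case squared radius at $q_n=n^{\beta+o(1)}$ is $2(1-\beta/2)^2q_n\log n$. So the horseshoe already makes the best possible use of this count, and the loss comes from the count itself.

We then optimize over the thresholds. Theorem \ref{th3} shows that adaptation from one count costs exactly a factor $2$, and from $k$ counts exactly a factor $R_k>1$. Theorem \ref{th4} gives the same lower bound for monotone rules built on other sums, such as sample moments. Theorem \ref{th5} shows that the obstruction comes from fixing the thresholds in advance: it disappears if the count at $\sqrt{2\log n}$ serves as a pilot for placing another threshold.

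Sharp adaptation is known to be possible when the whole sample may be used for tuning. This holds, over wide ranges of sparsity, for false discovery rate thresholding \cite{ABDJ}. Song \cite{Song} obtains posterior contraction with a constant arbitrarily close to the minimax one, using very heavy tails, a suitable hyperprior and a bound on the signal size. The lower bound closest in spirit to ours is that of Cai \cite{Cai}, who quantifies how many empirical coefficients must be pooled for rate adaptation over Besov balls. Our procedures pool all the observations, but only through a few statistics. A benefit of interaction in a different, communication-constrained, sparse problem is shown in \cite{ACST}. We know of no earlier lower bound for count-based tuning that is valid for all priors.

Some of our tools are borrowed. The calibration of signals and thresholds is that of Donoho and Jin \cite{DJ}. Centred counts were used to estimate the number of signals by Storey \cite{Storey}, and to bound it from below by Meinshausen and Rice \cite{MR}. Matching finitely many functionals of two priors is a standard device, used for sparsity estimation in \cite{CV}.

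Section \ref{sec2} treats counts at fixed thresholds. Section \ref{sec3} treats monotone sums and a data-dependent threshold, and Section \ref{sec4} concludes. Most proofs are in the Appendix.

\subsection{Notations}
We write $\ell=\log n$. The standard normal density and survival function are $\phi$ and $\bar\Phi$, the $\mathcal N(0,v)$ density is $\phi_v$, and $Z$ is a standard normal variable. We put $Q_\nu(t)=P(|\nu+Z|>t)$, which is non-decreasing in $|\nu|$. The positive and negative parts of $f$ are $f^+$ and $f^-$. The symbol $\lesssim$ denotes an inequality up to a constant factor. The posterior under \eqref{prior} for a given $\tau$ is $\Pi_\tau(\cdot\mid\X)$, and its mean is $T_\tau(\X)$. The integer $k\geq1$ is fixed. All proofs apply unchanged along subsequences of $n$.

\section{Contraction of count-based empirical Bayes posteriors}\label{sec2}

A \emph{procedure} is a sequence of estimators $\bv$, which may use a random element $U$ independent of the data. We measure its accuracy by
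\[
\Err(q,x)=\sup_{\bt_0\in l_0[q]}P_{\bt_0}\big(\|\bv-\bt_0\|^2>x\big).
\]
If $\bv$ is a draw from $\Pi_{\htau}(\cdot\mid\X)$, the probability on the right equals $E_{\bt_0}\Pi_{\htau}(\|\bt-\bt_0\|^2>x\mid\X)$. Thus point estimation and posterior contraction are treated together.

A \emph{$k$-count procedure} has the form
\[
\vartheta_i=d_{ni}(X_i,\mathbf S,U),\qquad \mathbf S=(N(t_{n1}),\dots,N(t_{nk})),
\]
where the thresholds $t_{nj}\ge0$ are non-random and the $d_{ni}$ are arbitrary measurable functions. If any product prior is selected on the basis of $n$ and $\mathbf S$, then a posterior draw, the posterior mean and the coordinatewise posterior median are all of this form. Neither the thresholds nor the $d_{ni}$ may depend on $q_n$.

Our first lower bound concerns procedures with the following weak form of adaptivity.

\medskip\noindent\textbf{(C1)} For every $\beta\in(0,1)$ and $\eta>0$, we have $\Err(n^\beta,n^{\beta+\eta})\to0$.
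\medskip

\noindent Contraction at the rate $q_n\log n$ for all $q_n=n^\beta$, as in Theorem 1 of \cite{PC}, implies (C1). For the upper bounds we use the following priors.

\medskip\noindent\textbf{Assumption 1.} The prior is \eqref{prior} with $0<a<1$, and\\
\textbf{(A1)} there are $c_0,u_0>0$ such that $L(u)\ge c_0$ for $u\ge u_0$;\\
\textbf{(A2)} $L$ is bounded.
\medskip

\noindent Conditions (A1) and (A2) are those of \cite{PC}. We say that $\Pi_{\htau}$ \emph{attains} $x_n$ on $l_0[q_n]$ if, for every $\eps>0$,
\[
\sup_{\bt_0\in l_0[q_n]}E_{\bt_0}\Pi_{\htau}\big(\|\bt-\bt_0\|^2>(1+\eps)x_n\mid\X\big)\to0,
\]
and in addition $\sup_{\bt_0\in l_0[q_n]}E_{\bt_0}\|T_{\htau}(\X)-\bt_0\|^2\le(1+o(1))x_n$.

\subsection{A lower bound for arbitrary priors}

The $j$th threshold has \emph{level} $s_j\in[0,\infty]$ if $t_{nj}^2/(2\ell)\to s_j$. For $\gamma\in[0,1]$, define $g(\infty,\gamma)=\infty$ and
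\[
g(s,\gamma)=\begin{cases}\gamma,& s\le\gamma,\\[2pt] \dfrac{(s+\gamma)^2}{4s},&\gamma<s<\infty,\end{cases}
\qquad
\rho(\gamma)=1\wedge\min_{j:\,s_j\ge2\gamma-1}g(s_j,\gamma).
\]
An empty minimum is $\infty$. Define $\rho^*(\gamma)$ in the same way, with the strict inequality $s_j>2\gamma-1$. Then $\gamma\le\rho(\gamma)\le\rho^*(\gamma)$, and $\rho=\rho^*$ outside the points $(1+s_j)/2$.

\begin{theorem}\label{th1}
Consider a $k$-count procedure that satisfies (C1) and whose thresholds have levels $s_1,\dots,s_k$. Let $q_n=o(n)$ and $q_n=n^{1-\gamma+o(1)}$ with $0\le\gamma<1$. Then for every $0<r<\rho(\gamma)$,
\[
\Err(q_n,\,2rq_n\log n)\to1 .
\]
\end{theorem}

\begin{remark}
Suppose that $q_n$ means equal $\mu=\sqrt{2r\ell}$. A count can miss them for two reasons. If $s_j<2\gamma-1$, its null fluctuations, of size about $n^{(1-s_j)/2}$, exceed $q_n$. If $g(s_j,\gamma)>r$, far fewer than $n^{1-r}$ of the signals cross the threshold, and a much sparser vector could have produced the same count. For such a vector, (C1) forces the procedure to shrink most observations near $\mu$ to almost zero, because about $n^{1-r}$ null observations lie there. The difficulty is to imitate all the high counts at once, even when their thresholds are arbitrarily close together. The next lemma does this.
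\end{remark}

\begin{lemma}\label{mask}
Fix $0<r<s_*<s^*<\infty$ and $\eta>0$. Put $\mu=\sqrt{2r\ell}$ and $v=2s^*/\eta$. For all large $n$ and any set of at most $k$ points $t>0$ with $2s_*\ell\le t^2\le2s^*\ell$, there is a function $f$ such that $\int f=0$ and
\[
\int Q_\nu(t)f(\nu)\,d\nu=Q_\mu(t)-Q_0(t)
\]
at each of these points. Moreover, $f/\phi_v$ is a polynomial of degree at most $2k$, with coefficients bounded in absolute value by $n^{-(\sqrt{s_*}-\sqrt r)^2+\eta}$.
\end{lemma}

\begin{proof}
On $[2s_*\ell,2s^*\ell]$ consider
\[
F(u)=\frac{Q_\mu(\sqrt u)-Q_0(\sqrt u)}{\sqrt u\,\phi_{v+1}(\sqrt u)} .
\]
The numerator is $\bar\Phi(\sqrt u-\mu)+\bar\Phi(\sqrt u+\mu)-2\bar\Phi(\sqrt u)$, and $1/\phi_{v+1}(\sqrt u)\lesssim n^{\eta/2}$. Differentiation only brings in powers of $\ell$. Hence $F,F',\dots,F^{(k-1)}$ are bounded on this interval by
\begin{equation}\label{Fb}
n^{-(\sqrt{s_*}-\sqrt r)^2+\eta/2+o(1)} .
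\end{equation}
Let $P$ be the polynomial of least degree that interpolates $F$ at the points $t^2$. A divided difference of order $j$ is at most $\sup|F^{(j)}|/j!$ in absolute value, whatever the spacing of the nodes. The nodes are $O(\ell)$, so by Newton's formula the coefficients of $P$ obey a bound of the form \eqref{Fb}.

The first $k$ odd Hermite polynomials span the odd polynomials of degree less than $2k$. Therefore
\[
\Psi(t):=tP(t^2)\phi_{v+1}(t)=\sum_{j=1}^kA_j\phi_{v+1}^{(2j-1)}(t),
\]
where the $A_j$ are fixed linear functions of the coefficients of $P$. Put $f=-\frac12\sum_jA_j\phi_v^{(2j)}$. This function has the stated form and size, and $\int f=0$. Since $f*\phi=-\Psi'/2$ is even,
\[
\int Q_\nu(t)f(\nu)\,d\nu=2\int_t^\infty(f*\phi)(x)\,dx=\Psi(t).
\]
At the given points, $\Psi(t)=Q_\mu(t)-Q_0(t)$.
\end{proof}

\subsection{Plug-in estimators that attain the bound}

For $t\ge1$, define a lower confidence bound for the number of signals by
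\[
\hq(t)=N(t)-nQ_0(t)-b(t),\qquad b(t)=\ell\sqrt{nQ_0(t)}+\ell^2 .
\]
Our estimator of the global parameter is
\begin{equation}\label{est}
\htau=(\hq/n)^{1/(2a)},\qquad \hq=\max\{1,\hq(t_{n1}),\dots,\hq(t_{nk})\}.
\end{equation}

\begin{theorem}\label{th2}
Let Assumption 1 hold, and use \eqref{est} with thresholds $t_{nj}\ge1$ of levels $s_j$. Let $q_n\to\infty$, $q_n=o(n)$ and $q_n=n^{1-\gamma+o(1)}$ with $0\le\gamma\le1$.

(a) If $\rho^*(\gamma)>0$, then $\Pi_{\htau}$ attains $2\rho^*(\gamma)q_n\log n$ on $l_0[q_n]$.

(b) If $\gamma=0$ and $t_{n1}=1$, then $\Pi_{\htau}$ attains $2q_n\log(n/q_n)$ on $l_0[q_n]$.
\end{theorem}

For the estimator studied in \cite{PC}, the two bounds take the following form.

\begin{corollary}\label{cor}
Let $c_1\ge2$, $q_n=o(n)$ and $q_n=n^{\beta+o(1)}$ with $0<\beta\le1$. Put
\[
\rho_S=\min\Big\{1,\frac{(c_1+2-2\beta)^2}{8c_1}\Big\},
\]
which equals $(1-\beta/2)^2$ when $c_1=2$.

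(a) Every one-count procedure with threshold $\sqrt{c_1\log n}$ that satisfies (C1) has $\Err(q_n,2rq_n\log n)\to1$ for all $0<r<\rho_S$.

(b) Under Assumption 1 with $a=1/2$, the posterior $\Pi_{\htau_S}$ attains $2\rho_Sq_n\log n$ on $l_0[q_n]$. This constant is exact, both for contraction and for the worst-case risk of the posterior mean.
\end{corollary}

\begin{remark}
We have $\rho_S>1-\beta$, so the minimax constant is missed at every polynomial sparsity level. When $\beta=1$ the minimax rate is missed too. For example, take $c_1=2$ and $q_n=n/\log n$. The plug-in horseshoe estimator then has worst-case risk $(1+o(1))n/2$, while the minimax risk is $(2+o(1))n\log\log n/\log n$. Contraction at the rate $q_n\log(n/q_n)$ at all sparsity levels would imply (C1). By part (a), no product prior tuned by this count can achieve it.
\end{remark}

\subsection{The best choice of thresholds}

For $y\ge1$ put
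\[
B(y)=\frac{(1+y)^2}{4y},\qquad \Gamma_j(y)=\frac12\sum_{i=0}^{j-1}\Big(\frac y2\Big)^i ,
\]
so that $\Gamma_0=0$ and $\Gamma_j=(1+y\Gamma_{j-1})/2$. The product $B(y)\Gamma_k(y)$ increases strictly from $1-2^{-k}$ to $\infty$. Define $y_k>1$ and $R_k>1$ by
\begin{equation}\label{Rk}
B(y_k)\Gamma_k(y_k)=1,\qquad R_k=B(y_k).
\end{equation}

\begin{theorem}\label{th3}
(a) For every $k$-count procedure and every $0<R<R_k$, there is $\beta\in(0,1)$ such that, with $q_n=n^\beta$,
\[
\limsup_{n\to\infty}\Err\big(q_n,2Rq_n\log(n/q_n)\big)>0,\qquad
\limsup_{n\to\infty}\sup_{\bt_0\in l_0[q_n]}\frac{E_{\bt_0}\|\bv-\bt_0\|^2}{2q_n\log(n/q_n)}\ge R .
\]
If (C1) holds, $\beta$ can be chosen so that the first limit superior is $1$.

(b) Let Assumption 1 hold, and use \eqref{est} with
\[
t_{n1}=1,\qquad t_{nj}=\sqrt{2y_k\Gamma_{j-1}(y_k)\log n}\quad(2\le j\le k).
\]
Then $\Pi_{\htau}$ attains $2R_kq_n\log(n/q_n)$ on $l_0[q_n]$ for every sequence $q_n\to\infty$ with $q_n=o(n)$.
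\end{theorem}

\begin{remark}
Since $\Gamma_1=1/2$, we have $R_1=2$. So a single centred count of the observations with $|X_i|>1$ gives the minimax rate at all sparsity levels, with a constant that no single count can improve. For two counts, $y_2\approx1.720$ solves $y^3+4y^2-11y+2=0$, and $R_2\approx1.0753$. For three, $R_3\approx1.0098$.

To find the behaviour for large $k$, put $x=y_k-1$. For each fixed $y\in(1,2)$ we have $\Gamma_k(y)\to1/(2-y)>1$, so $x\to0$. Summing the geometric series in \eqref{Rk} gives $((1+x)/2)^k=x+O(x^2)$. Hence $x$ decays geometrically, $kx\to0$, and $x\sim2^{-k}$. It follows that $R_k-1=x^2/(4y_k)\sim4^{-k-1}$.
\end{remark}

\section{Beyond counts at fixed thresholds}\label{sec3}

\subsection{Monotone sums}

An indicator discards the size of an observation, so one might expect smoother statistics to do better. A \emph{monotone $k$-sum procedure} has the form
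\[
\vartheta_i=d_{ni}(X_i,\mathbf S,U),\qquad S_j=\sum_{i=1}^nh_{nj}(|X_i|),\quad j=1,\dots,k.
\]
Here the $h_{nj}:[0,\infty)\to\mathbb R$ are non-random and non-decreasing, and $P(|d_{ni}(x,\mathbf s,U)|>1)$ is non-decreasing in each coordinate of $\mathbf s$. In words, more evidence of signals does not lead to more shrinkage.

\begin{theorem}\label{th4}
Theorem \ref{th3}(a) holds for every monotone $k$-sum procedure.
\end{theorem}

\begin{remark}
Consider the three parameter beta normal priors \cite{ADC}, for which $L(u)=(1+1/u)^{-a-\alpha}$ with $\alpha>0$. The density of $v=\lambda_i^2\tau^2$ is proportional to $v^{\alpha-1}(\tau^2+v)^{-a-\alpha}$. This family has a monotone likelihood ratio in $\tau$, and so does the posterior of $v$. Given $v$ and $X_i=x$, the variable $|\theta_i|$ is distributed as $\sqrt z\,|\sqrt z\,x+Z|$ with $z=v/(1+v)$, which is stochastically increasing in $v$.

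Hence a posterior draw and the posterior mean are monotone $k$-sum procedures whenever $\htau$ is a non-decreasing function of $\mathbf S$. This includes \eqref{est}, so $R_k$ is the exact constant for this class too. It includes estimators that increase with $k$ absolute sample moments. It also includes estimators that increase with the marginal score at $k$ prespecified values of $\tau$, because the score of one observation is non-decreasing in $|X_i|$ \cite[Lemma 7]{PC}.
\end{remark}

\subsection{A data-dependent threshold}

We now let the count at $\sqrt{2\log n}$ choose another threshold. Put $\hq_0=1\vee\hq(\sqrt{2\ell})$ and
\begin{equation}\label{two}
\widehat t=\Big\{1\vee2\log\big(n/\hq_0^{\,3/2}\big)\Big\}^{1/2},\qquad
\hq=\max\{1,\hq(1),\hq(\widehat t\,)\},\qquad \htau=(\hq/n)^{1/(2a)} .
\end{equation}
This estimator uses three counts, computed in two passes through the data.

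\begin{theorem}\label{th5}
Under Assumption 1, the posterior $\Pi_{\htau}$ given by \eqref{two} attains $2q_n\log(n/q_n)$ on $l_0[q_n]$ for every sequence $q_n\to\infty$ with $q_n=o(n)$.
\end{theorem}

\begin{remark}
This also shows that Theorem \ref{th4} needs some restriction on the $d_{ni}$. The rule \eqref{two} can call for at most $n+3$ different thresholds. One sum of a non-decreasing step function can store all the corresponding counts as digits in base $n+1$.
\end{remark}

\section{Concluding remarks}\label{sec4}

The factor $\log n$ in the plug-in theorem of Paul and Chakrabarti cannot be removed by changing the prior. Lowering the threshold and centring the count restores the minimax rate, at twice the minimax constant. No fixed number of prespecified thresholds restores the constant, while one data-dependent threshold does.

Our lower bounds do not apply to the maximum marginal likelihood estimator or to the full Bayes posterior, which use the whole marginal likelihood. Our upper bounds require $a<1$. All results are first-order asymptotics, and we have not tuned the margin $b(t)$ for moderate $n$. We have not determined the best constant for two counts when the second threshold may depend on the first count. Nor have we determined it for counts of arbitrary measurable sets.

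\appendix
\section{Appendix}

\subsection{Results related to the lower bound for counts}

Let $\vartheta_i=d_{ni}(X_i,\mathbf S,U)$, where $\mathbf S=\sum_i\mathbf h_n(X_i)$ for some function $\mathbf h_n$. This covers both classes of procedures. Given distributions $G$ and $G'$ on $\mathbb R$, depending on $n$, let $P$ and $P'$ be the laws in model \eqref{model} when the $\theta_i$ are iid from $G$ and $G'$ respectively. Let $\mathbf S_-$ be the sum over $n-1$ observations, and put
\[
w_i(x)=P\big(|d_{ni}(x,\mathbf h_n(x)+\mathbf S_-,U)|>1\big).
\]
This is the conditional probability that $|\vartheta_i|>1$ given $\theta_i$ and $X_i=x$. Define $w_i'$ in the same way from $P'$.

\begin{lemma}\label{transfer}
Assume (C1). Fix $0<r<1$ and $\eta>0$, put $\mu=\sqrt{2r\ell}$, and let $p=p_n$ satisfy $np\to\infty$. Suppose that, for large $n$,

(i) $G\{\mu\}=p$, $G(\mathbb R\setminus\{0\})=(1+o(1))p$ and $G'(\mathbb R\setminus\{0\})\le n^{-r-\eta}$;

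(ii) $w_i(x)\le w_i'(x)+o(1)$, uniformly in $i$ and $x$.

\noindent Then $\Err((1+\eps)np,(1-\eps)np\mu^2)\to1$ for every $\eps>0$.
\end{lemma}

\begin{proof}
We may assume $\eta<1-r$. By Markov's inequality, $\bt\in l_0[n^{1-r-2\eta/3}]$ with $P'$-probability tending to one. By (C1),
\begin{equation}\label{small}
P'\big(\|\bv-\bt\|^2>n^{1-r-\eta/3}\big)\to0 .
\end{equation}
Let $y=\mu+\ell^{1/4}$ and $\omega=\phi(y)/\phi(y-\mu)=n^{-r-o(1)}$. Define
\[
W_i=\omega\,\frac{\phi(X_i-\mu)}{\phi(X_i)}\,1\{\theta_i=0,\ X_i\le y\},\qquad
V=\frac1{n\omega}\sum_iW_i1\{|\vartheta_i|>1\}.
\]
Under $P'$ the $W_i$ are independent, lie in $[0,1]$, and have mean at most $\omega$. Hence $E'V^2\le1+1/(n\omega)$, which is bounded. Also $V\le\|\bv-\bt\|^2/(n\omega)$, so $V\to0$ in probability by \eqref{small}. By uniform integrability,
\[
E'V=G'\{0\}\,\frac1n\sum_i\int_{-\infty}^yw_i'(x)\phi(x-\mu)\,dx\to0 .
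\]
Since $G'\{0\}\to1$ and $\bar\Phi(y-\mu)\to0$, condition (ii) gives
\[
\frac1n\sum_i\int w_i(x)\phi(x-\mu)\,dx\to0.
\]
So under $P$, the expected number of $i$ with $\theta_i=\mu$ and $|\vartheta_i|>1$ is $o(np)$. The number of means equal to $\mu$ and the number of non-zero means are both $(1+o_P(1))np$. With $P$-probability tending to one, therefore, $\bt\in l_0[(1+\eps)np]$ and
\[
\|\bv-\bt\|^2\ge(1-\eps/2)np(\mu-1)^2>(1-\eps)np\mu^2 .
\]
Conditioning on $\bt$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Fix $0<r<\rho(\gamma)$ with $r\ne\gamma$, and $\eps>0$. Put $\mu=\sqrt{2r\ell}$ and $p=q_n/((1+\eps)n)$. Then $p\to0$ and $p=n^{-\gamma+o(1)}$. It suffices to verify the conditions of Lemma \ref{transfer}, since $r$ can be taken arbitrarily close to $\rho(\gamma)$ and $\eps$ arbitrarily small. If $r<\gamma$, take $G=G'=(1-p)\delta_0+p\delta_\mu$. From now on let $r>\gamma$.

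\medskip\noindent\textbf{Step-1: the two priors.} Call a threshold \emph{low} if $s_j<2\gamma-1$, \emph{high} if $2\gamma-1\le s_j<\infty$, and \emph{infinite} otherwise. A high threshold has $g(s_j,\gamma)>r>\gamma$. This forces $s_j>\gamma$ and $s_j+\gamma>2\sqrt{s_jr}$. Hence
\begin{equation}\label{high}
s_j>r\qquad\text{and}\qquad\gamma+(\sqrt{s_j}-\sqrt r)^2>r .
\end{equation}
Choose $s_*>r$ slightly below the smallest high level, $s^*$ above the largest, and $\eta>0$, so that $\gamma+(\sqrt{s_*}-\sqrt r)^2>r+2\eta$. Let $f$ be given by Lemma \ref{mask} for the high thresholds. If there are none, take $f=0$ and any $\eta>0$. For large $n$,
\[
p':=p\int f^+=p\int f^-\le n^{-r-\eta}=o(p).
\]
Define
\[
G=(1-p-p')\delta_0+p\delta_\mu+pf^-(\nu)\,d\nu,\qquad G'=(1-p')\delta_0+pf^+(\nu)\,d\nu .
\]
These distributions satisfy (i). Since $G-G'=p(\delta_\mu-\delta_0-f(\nu)d\nu)$, we have
\begin{equation}\label{match}
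P(|X_1|>t)=P'(|X_1|>t)\quad\text{at every high threshold }t .
\end{equation}

\noindent\textbf{Step-2: the counts do not separate them.} At an infinite threshold, both exceedance probabilities are $o(1/n)$. Indeed, $\mu=O(\sqrt\ell)$, and $f$ is a fixed normal density times a polynomial with bounded degree and coefficients. These counts therefore vanish with probability tending to one under both laws.

The other thresholds divide $[0,\infty)$ into at most $k+1$ intervals $J$ of positive length. Let $\pi_J=P(|X_1|\in J)$ and $\pi'_J=P'(|X_1|\in J)$. By \eqref{match}, $\pi_J=\pi_J'$ unless $J$ has a low endpoint. Low levels are smaller than high levels, because $2\gamma-1<r$. So for large $n$, the left endpoint $t$ of such an interval is zero or low. Hence $\phi(t+1)\ge n^{-s-o(1)}$, where $s<2\gamma-1$ is the largest low level. With $|J|$ denoting length,
\[
|\pi_J-\pi_J'|\lesssim p\,(|J|\wedge1),\qquad \pi_J'\ge(|J|\wedge1)\,\phi(t+1).
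\]
Each non-zero term of $\chi^2=\sum_J(\pi_J-\pi'_J)^2/\pi'_J$ is thus at most $n^{-2\gamma+s+o(1)}$, and $\chi^2=o(1/n)$.

Record which interval contains each of $n-1$ absolute observations. The laws of this record under $P$ and $P'$ are at total variation distance at most $\{(1+\chi^2)^n-1\}^{1/2}\to0$. Hence the distance between the two laws of $\mathbf S_-$ also tends to zero, which gives (ii).
\end{proof}

\subsection{Lemmas related to the plug-in posterior}

Bounds like the first two below appear in \cite{PKV,GC}. We prove the uniform versions that we need. Put $\zeta_\tau^2=2\log(\tau^{-2a})$.

\begin{lemma}\label{post}
Under Assumption 1, for every $\eps>0$ there are constants $C$ and $C_\eps$ such that, for all $0<\tau\le1$ and $x\in\mathbb R$,
\begin{align}
E(\theta_i^2\mid x,\tau)&\le\min\{1+x^2,\ C\tau^{2a}(1+x^2)^{1/2-a}e^{x^2/2}\},\label{p1}\\
E((\theta_i-x)^2\mid x,\tau)&\le C_\eps+\min\{x^2,(1+\eps)\zeta_\tau^2\},\label{p2}\\
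E((\theta_i-x)^4\mid x,\tau)&\le C(1+\zeta_\tau^4).\label{p3}
\end{align}
\end{lemma}

\begin{proof}
Let $v=\lambda_i^2\tau^2$ and $\kappa=1/(1+v)$. The prior density of $v$ is $K\tau^{2a}v^{-a-1}L(v/\tau^2)$. The posterior multiplies it by $\kappa^{1/2}e^{-\kappa x^2/2}/\psi(x)$, where $\psi(x)$ is the prior mean of $\kappa^{1/2}e^{-\kappa x^2/2}$. Given $\kappa$ and $x$, the law of $\theta_i$ is $\mathcal N((1-\kappa)x,1-\kappa)$.

It follows that $E(\theta_i^2\mid x,\tau)\le(1+x^2)E(1-\kappa\mid x,\tau)$. Since $\tau\le1$, we have $\psi(x)\ge e^{-x^2/2}E(1+\lambda_i^2)^{-1/2}$. By (A2) and $a<1$,
\[
E(1-\kappa\mid x,\tau)\lesssim\tau^{2a}e^{x^2/2}\int_0^1(1-\kappa)^{-a}\kappa^{a-1/2}e^{-\kappa x^2/2}d\kappa
\lesssim\frac{\tau^{2a}e^{x^2/2}}{(1+x^2)^{a+1/2}} .
\]
This proves \eqref{p1}. Next, uniformly in $x$ and $\tau\le1$,
\[
\tau^{2a}(1+x^2)^{-a-1/2}\lesssim\psi(x)\lesssim(1+x^2)^{-a-1/2}.
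\]
For the lower bound, restrict to $v\ge(u_0\vee1)(1+x^2)$ and use (A1). For the upper bound, the range $v\le1$ contributes at most $e^{-x^2/4}$, and the range $v>1$ at most a multiple of $\int_1^\infty v^{-a-3/2}e^{-x^2/(4v)}dv$.

Put $Y=\kappa x^2/2$. For $0<c<1$ we obtain
\[
E(e^{cY}\mid x,\tau)=\psi(x\sqrt{1-c})/\psi(x)\le C_ce^{\zeta_\tau^2/2}.
\]
We have $E((\theta_i-x)^2\mid x,\tau)\le1+E(2Y\mid x,\tau)$ and $2Y\le x^2$. So Jensen's inequality with $c=1/(1+\eps)$ gives \eqref{p2}. With $c=1/2$ we get $P(Y>\zeta_\tau^2+y\mid x,\tau)\lesssim e^{-y/2}$. Since $E((\theta_i-x)^4\mid x,\tau)\lesssim1+E(Y^2\mid x,\tau)$, this gives \eqref{p3}.
\end{proof}

\begin{lemma}\label{plug}
Let Assumption 1 hold, $q_n\to\infty$ and $q_n=o(n)$, and let $\mu=\mu_n\ge\sqrt{2\log(n/q_n)}$. Let $\hq\in[1,n]$ be any statistic and $\htau=(\hq/n)^{1/(2a)}$. Write $m=\#\{i:|\theta_{0i}|>\mu\}$. Suppose that the event
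\[
\Omega=\{\hq\le2q_n,\quad 2m\log(n/\hq)\le m\mu^2+20q_n\}
\]
has probability $1-O(n^{-3})$, uniformly in $\bt_0\in l_0[q_n]$. Then $\Pi_{\htau}$ attains $q_n\mu^2$ on $l_0[q_n]$.
\end{lemma}

\begin{proof}
All bounds below are uniform in $\bt_0$. Let $\bv$ be a posterior draw and $I$ the support of $\bt_0$. Put
\[
D_1=\sum_{i\in I}(\vartheta_i-X_i)^2,\qquad D_2=\sum_{i\in I}Z_i^2,\qquad D_3=\sum_{i\notin I}\vartheta_i^2 .
\]
Then $\|\bv-\bt_0\|\le\sqrt{D_1}+\sqrt{D_2}+\sqrt{D_3}$, and $ED_2\le q_n=o(q_n\mu^2)$.

\medskip\noindent\textbf{Step-1: zero means.} Let $z=\sqrt{2\log(n/q_n)}$. On $\Omega$ we have $\htau^{2a}\le2q_n/n$. By \eqref{p1},
\[
E(D_31_\Omega)\lesssim q_n\int_0^z(1+x^2)^{1/2-a}dx+n\int_z^\infty(1+x^2)\phi(x)dx\lesssim q_n(z^{2-2a}+z),
\]
which is $o(q_n\mu^2)$.

\medskip\noindent\textbf{Step-2: non-zero means.} Apply \eqref{p2}. If $|\theta_{0i}|\le\mu$, use $X_i^2\le(1+\eps)\mu^2+(1+1/\eps)Z_i^2$. For the other $m$ coordinates, use $\zeta_{\htau}^2=2\log(n/\hq)$. On $\Omega$ this gives
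\[
E(D_1\mid\X)\le(1+\eps)q_n\mu^2+C'_\eps(q_n+D_2).
\]
The $\vartheta_i$ are independent given $\X$, and $\zeta_{\htau}^2\le2\ell$. So \eqref{p3} gives $\mathrm{Var}(D_1\mid\X)\lesssim q_n\ell^2$. This is $o(q_n^2\mu^4)$, as one sees by treating $q_n\le\sqrt n$ and $q_n>\sqrt n$ separately. Since $\eps$ is arbitrary, the inequalities of Chebyshev and Markov give the contraction statement.

\medskip\noindent\textbf{Step-3: the posterior mean.} By the inequalities of Jensen and Minkowski,
\[
E\big(\|T_{\htau}(\X)-\bt_0\|^21_\Omega\big)\le E\big(\|\bv-\bt_0\|^21_\Omega\big)\le(1+\eps+o(1))q_n\mu^2 .
\]
By \eqref{p2}, we always have $\|T_{\htau}(\X)-\bt_0\|^2\lesssim n\ell+\sum_iZ_i^2$. By Cauchy--Schwarz, the complement of $\Omega$ contributes $O(n\ell\cdot n^{-3/2})=o(1)$.
\end{proof}

\begin{lemma}\label{count}
Let $t\ge1$, $\mu\ge2$, $\bt_0\in l_0[q]$ and $m=\#\{i:|\theta_{0i}|>\mu\}$. With probability at least $1-2e^{-\ell^2/4}$,
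\[
\tfrac14m\bar\Phi(t-\mu)-3b(t)\le\hq(t)\le q .
\]
\end{lemma}

\begin{proof}
For a sum $W$ of independent Bernoulli variables, Bernstein's inequality gives
\[
P\big(\pm(W-EW)>\ell\sqrt{EW}+\ell^2\big)\le e^{-\ell^2/4}
\]
for each sign. The upper bound follows because $N(t)\le q+\#\{i:|Z_i|>t\}$.

By log-concavity, $\bar\Phi(t)/\bar\Phi(t-\mu)\le\bar\Phi(1)/\bar\Phi(-1)<1/4$. Hence $Q_\mu(t)-Q_0(t)\ge\frac12\bar\Phi(t-\mu)$, and
\[
\Delta:=EN(t)-nQ_0(t)\ge\tfrac12m\bar\Phi(t-\mu).
\]
Outside an event of probability $e^{-\ell^2/4}$, we have $\hq(t)\ge\Delta-\ell\sqrt\Delta-2b(t)$. Finally, $\ell\sqrt\Delta\le\Delta/2+\ell^2/2\le\Delta/2+b(t)$.
\end{proof}

\subsection{Results related to the exact constants}

\begin{proof}[Proof of Theorem \ref{th2}]
We apply Lemma \ref{plug}, working on the event where Lemma \ref{count} holds at all $k$ thresholds. There $\hq\le q_n$. Since $\hq\ge1$, the second inequality defining $\Omega$ is automatic if $m\le q_n/\ell$ or $\mu^2\ge2\ell$. So we assume $m>q_n/\ell$.

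\medskip\noindent\textbf{Part (a).} It suffices to treat $\mu=\sqrt{2r\ell}$ for each fixed $r>\rho^*(\gamma)$. Since $r>\gamma$, we have $\mu^2\geq2\log(n/q_n)$ for large $n$. We may assume $r<1$. Then some threshold $t$ has a finite level $s>2\gamma-1$ with $g(s,\gamma)<r$. Put $\xi=\gamma+\{(\sqrt s-\sqrt r)^+\}^2$. We claim that
\[
\xi<r\qquad\text{and}\qquad\xi<(1+s)/2 .
\]
If $s\le r$, then $\xi=\gamma$ and both are clear. If $s>r$, then $\xi-r=\gamma+s-2\sqrt{sr}<0$ because $g(s,\gamma)<r$, and also $r<(1+s)/2$.

Now $m\bar\Phi(t-\mu)\ge n^{1-\xi-o(1)}$ and $b(t)\le n^{(1-s)^+/2+o(1)}$. By the claim, the first exponent is the larger. Lemma \ref{count} gives $\hq\ge n^{1-\xi-o(1)}\ge n^{1-r}$. Hence $2\log(n/\hq)\le\mu^2$, and $\Omega$ holds.

\medskip\noindent\textbf{Part (b).} Take $\mu=\sqrt{2\log(n/q_n)}$. Here $m\ge n^{1-o(1)}$ and $b(1)=n^{1/2+o(1)}$, so Lemma \ref{count} gives $\hq\ge m/8-3b(1)\ge m/10$. Therefore
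\[
2m\log(n/\hq)\le m\mu^2+2m\log(10q_n/m)\le m\mu^2+20q_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $\gamma=1-\beta$ and $t=\sqrt{c_1\ell}$. The level of $t$ is $c_1/2>2\gamma-1$, so $\rho(\gamma)=\rho^*(\gamma)=\rho_S$. Part (a) is Theorem \ref{th1}.

For (b), note that $nQ_0(t)\le1$, so $\hq(t)\le N(t)\le\hq(t)+3\ell^2$. On the event of Lemma \ref{count}, the statistic $\hq=n\htau_S$ thus satisfies $1\vee(\hq(t)/c_2)\le\hq\le2q_n$ for large $n$. The proof of Theorem \ref{th2}(a) applies, with $c_2$ absorbed in $n^{o(1)}$. In particular, a posterior draw satisfies (C1), and by Markov's inequality so does the posterior mean. Part (a) then shows that the constant is exact for both.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
For $s>\gamma>0$ we have $g(s,\gamma)=\gamma B(s/\gamma)$. Hence, for $\gamma>0$ and $y\ge1$,
\begin{equation}\label{equiv}
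g(s,\gamma)\le B(y)\gamma\quad\text{if and only if}\quad s\le y\gamma .
\end{equation}

\noindent\textbf{Part (a).} If (C1) fails for some $\beta$ and $\eta$, both assertions hold for that $\beta$. So assume (C1), and pass to a subsequence along which the levels $s_j$ exist. We may assume that $R=B(y)$ with $1\le y<y_k$. Then $\Gamma_k(y)<1/R$.

Put $\gamma_0=\eps$ and $\gamma_i=(1+y\gamma_{i-1})/2+\eps$ for $1\le i\le k$. As $\eps\to0$, we have $\gamma_i\to\Gamma_i(y)$. So for small $\eps>0$,
\[
0<\gamma_0<\dots<\gamma_k<1/R,\qquad 2\gamma_i-1>y\gamma_{i-1}.
\]
The $k+1$ intervals $[2\gamma_i-1,y\gamma_i]$ are therefore disjoint, and one of them contains no level. For that $i$, \eqref{equiv} and $R\gamma_i<1$ give $\rho(\gamma_i)>R\gamma_i$. Apply Theorem \ref{th1} with $\beta=1-\gamma_i$ and $r=R\gamma_i$. Along the subsequence, $\Err(q_n,2Rq_n\log(n/q_n))\to1$. This also gives the bound on the risk.

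\medskip\noindent\textbf{Part (b).} Every subsequence has a further subsequence along which $\log(n/q_n)/\ell$ converges, so we may assume that it tends to some $\gamma\in[0,1]$. If $\gamma=0$, use Theorem \ref{th2}(b). Otherwise, by Theorem \ref{th2}(a), it suffices to show that $\rho^*(\gamma)\le R_k\gamma$.

This is clear if $\gamma\ge1/R_k=\Gamma_k(y_k)$. In the remaining case, $\Gamma_{j-1}(y_k)\le\gamma<\Gamma_j(y_k)$ for some $1\le j\le k$. The level $s_j=y_k\Gamma_{j-1}(y_k)=2\Gamma_j(y_k)-1$ then satisfies $2\gamma-1<s_j\le y_k\gamma$, and \eqref{equiv} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
The threshold $\widehat t$ takes values in a non-random set of at most $n+1$ points. By a union bound, Lemma \ref{count} holds simultaneously at $1$, $\sqrt{2\ell}$ and $\widehat t$ with probability $1-O(n^{-3})$. We work on this event, on which $\hq_0\le q_n$ and $\hq\le q_n$.

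As before, assume that $\log(n/q_n)/\ell\to\gamma$. If $\gamma<1/2$ or $\gamma=1$, the proof of Theorem \ref{th2} for the single threshold $1$ gives the result, since $\hq\ge1\vee\hq(1)$.

Let $1/2\le\gamma<1$ and $\beta=1-\gamma$. Fix $r\in(\gamma,1)$ and put $\mu=\sqrt{2r\ell}$. Again we need only consider $m>q_n/\ell$. We have $b(\sqrt{2\ell})\le2\ell^2$ and
\[
\beta-(1-\sqrt r)^2>\beta-(1-\sqrt\gamma)^2=\frac{2\sqrt\gamma}{1+\sqrt\gamma}\,\beta>\frac45\beta .
\]
So Lemma \ref{count} gives $\hq_0\ge n^{4\beta/5}$ for large $n$. By \eqref{two},
\[
\widehat t^{\,2}\le1\vee2(1-6\beta/5)\ell\le\mu^2,\qquad nQ_0(\widehat t\,)\le ne^{-\widehat t^{\,2}/2}\le q_n^{3/2}.
\]
A second use of Lemma \ref{count} gives $\hq\ge m/8-n^{3\beta/4+o(1)}\ge n^{1-r}$. Thus Lemma \ref{plug} applies, and we let $r$ decrease to $\gamma$.
\end{proof}

\subsection{Results related to monotone sums}

\begin{proof}[Proof of Theorem \ref{th4}]
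As in Theorem \ref{th3}(a), we may assume (C1). Along a subsequence we assign a level $s_j\in[0,1]$ to each sum, and prove the conclusion of Theorem \ref{th1} for $0<\gamma<1$. The proof of Theorem \ref{th3}(a) then applies unchanged. We omit the index $j$ when discussing a single function $h=h_{nj}$.

\medskip\noindent\textbf{Step-1: levels.} Subtract a constant so that $h(1)=0$. Let $Y=|Z|$ and
\[
\sigma(t)=\min\{P(Y\le t\wedge1),\ P(Y\ge t\vee1)\}.
\]
Put
\[
H=\sup h\in[0,\infty],\qquad \Lambda=\sup\{|h(t)|\sqrt{\sigma(t)}:\sigma(t)\ge\ell^4/n\}<\infty .
\]
Let $s^{(n)}$ be the largest $s\in[0,1]$ with $\Lambda\le Hn^{-s/2}$, or $0$ if there is none. Pass to a subsequence along which $s^{(n)}$ converges for each of the $k$ functions, and call the limit $s$ the level. Then
\begin{equation}\label{lev}
H\le n^{s/2+o(1)}\Lambda\ \text{ if }s<1,\qquad \Lambda\le n^{-s/2+o(1)}H\ \text{ if }s>0 .
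\end{equation}

Take $p$ and $\mu$ as in the proof of Theorem \ref{th1}. The case $r<\gamma$ is unchanged, so let $\gamma<r<\rho(\gamma)$. Each level is either low, meaning $s<2\gamma-1$, or high, in which case \eqref{high} holds. Take
\[
G=(1-p)\delta_0+p\delta_\mu,\qquad G'=(1-p')\delta_0+p'\delta_\nu,\qquad p'=n^{-r-\eta},
\]
where a small constant $\eta>0$ and a large number $\nu=\nu_n$ are chosen in Step-3. Condition (i) of Lemma \ref{transfer} holds. To prove (ii), we modify an iid sample $Y_1,\dots,Y_{n-1}$ from the law of $Y$ in two ways.

\medskip\noindent\textbf{Step-2: two modified samples.} For the first sample, replace each $Y_i$, independently with probability $p$, by a fresh copy of $|\mu+Z|$. The result has the law of the absolute observations under $P$. Let $D$ be the resulting change in $\sum_ih(Y_i)$.

Except with probability at most $p\ell^4\to0$, no replaced $Y_i<1$ has $\sigma(Y_i)<\ell^4/n$. Moreover,
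\[
E\big[h^-(Y);\,\sigma(Y)\ge\ell^4/n\big]\le\Lambda E\big[\sigma(Y)^{-1/2};\,Y<1\big]\lesssim\Lambda .
\]
By Markov's inequality, with probability tending to one,
\begin{equation}\label{D}
D\le\ell np\,\{Eh^+(|\mu+Z|)+\Lambda\}.
\end{equation}

For the second sample, choose for each low $j$ a point $u_j$ with $\sigma(u_j)\ge\ell^4/n$ and $|h_{nj}(u_j)|\sqrt{\sigma(u_j)}\ge\Lambda_j/2$. Put $m_j=\ell^{-1}\sqrt{\sigma(u_j)/n}$. Give each index at most one label, independently of the sample and of the other indices. The label is $*$ with probability $p'$, and a low $j$ with probability $m_j/P(Y\le u_j\wedge1)\le\ell^{-3}$. Then make the following replacements.
\begin{itemize}
\item If the label is $j$ and $Y_i\le u_j\wedge1$, replace $Y_i$ by a draw from the law of $Y$ given $Y\ge u_j\vee1$.
\item If the label is $*$, replace $Y_i$ by the corresponding quantile of $|\nu+Z|$.
\end{itemize}
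No observation decreases. The law of one modified observation differs from that of $|X_1|$ under $P'$ by
\[
\sum_{j\text{ low}}m_j\big\{\mathrm{Law}(Y\mid Y\ge u_j\vee1)-\mathrm{Law}(Y\mid Y\le u_j\wedge1)\big\}.
\]
The law of $|X_1|$ under $P'$ is at least half that of $Y$. So the $\chi^2$ divergence is at most a constant times $\sum_jm_j^2/\sigma(u_j)\le k/(n\ell^2)$. Hence the second sample is within $o(1)$ in total variation of a sample under $P'$.

\medskip\noindent\textbf{Step-3: the second sample has the larger sums.} All statements about the samples in this step hold with probability tending to one.

\emph{Case-1: a low level.} The number of replacements with label $j$ is binomial with parameters $n-1$ and $m_j$, and $nm_j\ge\ell$. Each one raises the $j$th sum by at least $|h(u_j)|$. So this sum rises by at least $nm_j|h(u_j)|/2\ge\sqrt n\,\Lambda/(4\ell)$. By \eqref{lev} and \eqref{D}, $D\le n^{1-\gamma+s/2+o(1)}\Lambda$. This is no larger, because $1-\gamma+s/2<1/2$.

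\emph{Case-2: a high level.} Suppose first that $H<\infty$. Choose $s_*\in(r,s)$ with $\gamma+(\sqrt{s_*}-\sqrt r)^2>r$, and put $t_*=\sqrt{2s_*\ell}$. For large $n$ and $1\le x\le t_*$, we have $\sigma(x)\ge e^{-x^2/2}/\ell\ge\ell^4/n$. By \eqref{lev}, it follows that $h(x)\le He^{(x^2-t_*^2)/4}$ on this range. Hence
\[
Eh^+(|\mu+Z|)\le H\Big\{Q_\mu(t_*)+2\int_0^{t_*}e^{(x^2-t_*^2)/4}\phi(x-\mu)\,dx\Big\}\le Hn^{-\xi+o(1)} .
\]
The integrand is largest at $x=2\mu\wedge t_*$, which gives
\[
\xi=(\sqrt{s_*}-\sqrt r)^2\ \text{ if }s_*\le4r,\qquad \xi=s_*/2-r\ \text{ if }s_*>4r .
\]
In both cases $\gamma+\xi>r$ and $\xi\le s_*/2$. Choose $\eta$ so that $\gamma+\xi>r+2\eta$ for every such sum. Then \eqref{lev} and \eqref{D} give $D\le Hn^{1-r-2\eta}$.

On the other hand, at least $np'/2$ indices have label $*$ and $Y_i\le1$. If $\nu$ is large enough, all of them move to points where $h\ge H/2$. The sum then rises by at least $Hn^{1-r-\eta}/4\ge D$.

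If $H=\infty$, then $D$ is a finite random variable whose law does not depend on $\nu$. So the rise again exceeds $D$ if $\nu$ is large enough.

\medskip
With probability tending to one, each of the $k$ sums is thus at least as large for the second sample as for the first. Monotonicity of the procedure and the total variation bound of Step-2 give condition (ii). Lemma \ref{transfer} completes the proof.
\end{proof}

\end{document}
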